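# Tight bounds for the edge, path and tree relaxations of redundant multicast routing with single-link risks

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang and Chaovalitwongse ranked the linear programming (LP) relaxations of edge-based, path-based and tree-based models for routing two multicast trees under shared risk link group (SRLG)-diverse constraints. We determine how far apart the levels of their hierarchy can be when there are $k$ destinations and every SRLG is a single link. The worst-case ratio of the tree bound to the edge bound is $\Theta(\sqrt k)$, and so is the integrality gap of the edge-based model. The integrality gap of the tree-based model is $\log_2k+O(\log\log k)$. With the segregated path bound in place of the edge bound, these results extend to failures of two-way links and of transit nodes. For arbitrary SRLGs of two links, each step from the edge bound to the segregated path bound, the tree bound and the optimum can be arbitrarily large. This corrects two statements of the original hierarchy.

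**Keywords** Multicast · Shared risk link groups · Integrality gap · Two-connected directed Steiner tree

## 1 Introduction

We consider a directed network $G=(V,E)$ with edge costs $c_e\ge0$, two sources $S=\{s_1,s_2\}$, and a set $D\subseteq V\setminus S$ of $k\geq 1$ destinations. A family $B$ of *shared risk link groups* (SRLGs) is given. The edges $E_b$ of a group $b\in B$ may fail together, and every edge lies in some group. A *multicast tree* from $s$ is an out-arborescence $t$ rooted at $s$ that contains $D$. We write $t[v]$ for its path from the root to $v$. The problem RMR-SRLGD asks for multicast trees $t_1$ from $s_1$ and $t_2$ from $s_2$ that minimize $c(t_1)+c(t_2)$, subject to the condition that, for each $d\in D$, no SRLG meets both $t_1[d]$ and $t_2[d]$. We assume that such trees exist and denote the minimum by OPT. An instance is *single-link* if every SRLG consists of one edge, so that $t_1[d]$ and $t_2[d]$ must be edge-disjoint.

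The problem describes multicast services that have to survive a failure. Liang and Chaovalitwongse [6] gave an edge-based model $M_E$, a segregated path-based model $M_{P1}$, an aggregated path-based model $M_{P2}$ and a tree-based model $M_T$. Their hierarchy puts the relaxation of $M_T$ on top, those of $M_E$ and $M_{P1}$ together in the middle, and that of $M_{P2}$ at the bottom. They found a worst-case ratio of $k$ for the lower step. For the upper step they gave one example, of ratio $24/23$, and they examined the distance to OPT only computationally. Later work [7, 8] treats variants in which risks carry costs.

Single-link instances are closely related to directed Steiner trees. The flow relaxation of the directed Steiner tree problem has integrality gap $\Omega(\sqrt k)$ [11], and its gap can be polynomial in $|V|$ [5]. For the flow relaxation of the two-connected version, we know of no earlier upper bound in terms of $k$ better than the trivial linear one. Grandoni and Laekhanukit [4] approximate the two-connected version through a different, stronger LP. Their method of repeated sampling, applied to $M_T$, gives a factor $O(\log|V|)$, which depends on the size of the network.

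In this paper we give the worst-case order of every step of the hierarchy. As in [6], $LM$ is the linear relaxation of a model $M$, and $\nu(\cdot)$ is the optimal value. Worst-case ratios are suprema over instances with a positive denominator. For single-link instances with $k$ destinations we prove

$$\frac{\lfloor\sqrt k\rfloor-1}{2}\ \le\ \sup\frac{\nu(LM_T)}{\nu(LM_E)}\ \le\ \sup\frac{\mathrm{OPT}}{\nu(LM_E)}\ \le\ 464\sqrt k, \tag{1}$$

$$\lfloor\log_2(k+2)\rfloor-1\ \le\ \sup\frac{\mathrm{OPT}}{\nu(LM_T)}\ \le\ \log_2k+\log_2\log_2(2k)+14. \tag{2}$$

The proof of Eq. 1 also bounds the gap of the flow relaxation of two-connected directed Steiner tree by $O(\sqrt k)$.

Section 2 rounds the edge-based relaxation. Section 3 treats the two path-based models. Section 4 treats the tree-based model and completes Eqs. 1–2. Section 5 extends the bounds to two common kinds of larger SRLGs and shows that some restriction on the SRLGs is necessary. Section 6 gives the resulting hierarchy.

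## 2 Edge-based model

The model has three families of binary variables.

- $y^s_e$ records whether edge $e$ is bought for source $s$.
- $x^{sd}_e$ records whether the path from $s$ to $d$ uses $e$.
- $z^{sd}_b$ records whether that path meets SRLG $b$.

It reads

$$
\begin{aligned}
(M_E)\quad\min\ &\sum_{s\in S}\sum_{e\in E}c_ey^s_e\\
\text{s.t. }\ &x^{sd}\text{ is a unit flow from $s$ to $d$},\quad x^{sd}\le y^s&&\forall s\in S,\ d\in D,\\
&x^{sd}_e\le z^{sd}_b&&\forall b\in B,\ e\in E_b,\ s\in S,\ d\in D,\\
&z^{s_1d}_b+z^{s_2d}_b\le1&&\forall b\in B,\ d\in D.
\end{aligned}
$$

### 2.1 Safe nodes and junctions

Add to $G$ a root $r$ and two edges $(r,s_1)$, $(r,s_2)$ of cost zero. Let $H$ be a set of edges in which a node $v$ is reachable from $r$. A *bridge* of $v$ in $H$ is an edge that lies on every path from $r$ to $v$ in $H$. A node is *safe* in $H$ if it is reachable and has no bridge. The root is safe, and a safe node stays safe when edges are added.

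We use a theorem of Georgiadis and Tarjan [3] on strongly independent spanning trees. Suppose that every node of a digraph is reachable from $r$. Say that $u$ *dominates* $v$ if $u$ lies on every path from $r$ to $v$. Then there are spanning arborescences $F_1,F_2$ rooted at $r$ such that, for any nodes $v,v'$, possibly equal, at least one of the pairs $(F_1[v],F_2[v'])$ and $(F_2[v],F_1[v'])$ shares only nodes that dominate both $v$ and $v'$. The following consequence is a two-source form of the decomposition used in [4].

**Lemma 1** *In a single-link instance, if every destination is safe in $H$, then $\mathrm{OPT}\le2c(H)$.*

*Proof* Discard the unreachable part of $H$, subdivide every edge, and take $F_1,F_2$ as above. No subdivision node dominates a destination. Hence $F_1[d]$ and $F_2[d]$ use no common edge of $H$. In particular, they leave $r$ by different edges.

Suppose that $F_1[d]$ and $F_1[d']$ left $r$ by different edges for some $d,d'\in D$. Then both $(F_1[d],F_2[d'])$ and $(F_2[d],F_1[d'])$ would share a subdivision node, a contradiction. After renaming, therefore, all paths $F_i[d]$ begin with $(r,s_i)$. Their union, with $r$ removed, is a multicast tree $t_i\subseteq H$ from $s_i$, and the pair $t_1,t_2$ is feasible. □

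The next lemma finds many paths that pass through one edge close to their ends. It is a weighted, fractional version of the junction argument of Chekuri et al. [2]. We use it in a greedy density scheme, as in [1].

**Lemma 2** *Let $y\ge0$ and $L=\sum_ec_ey_e>0$. Let $U$ be a set of size $\kappa\ge1$, and put $\rho=2L/\sqrt\kappa$. For each $d\in U$, let a finitely supported random pair $(W,h)$ be given, where $W$ is a sequence of distinct edges, $h>0$, and $\Pr[e\in W]\le y_e$ for all $e$. Then one of the following holds.*

*(a) Some $d\in U$ has a pair in its support with $c(W)\le\rho h$.*

*(b) There are an edge $g$, a set $J\subseteq U$, and a pair $(W_d,h_d)$ in the support of each $d\in J$, such that $\sum_{d\in J}1/h_d\ge\sqrt\kappa$ and*

$$c(W_d)\le2L,\qquad g\in W_d,\qquad\text{the edges of $W_d$ after $g$ cost at most }\rho h_d. \tag{3}$$

*Proof* Assume that (a) fails. Let $\omega_d(g)$ be the largest value of $1/h$ among the pairs of $d$ that satisfy Eq. 3, or zero if there is none.

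Consider a pair of $d$ with $c(W)\le2L$. Take the shortest final segment of $W$ whose cost exceeds $\rho h$. Each edge $g$ of this segment has $\omega_d(g)\ge1/h$, so $\sum_{g\in W}c_g\omega_d(g)\ge\rho$. By Markov's inequality, $c(W)\le2L$ with probability at least $1/2$. Taking expectations gives $\sum_gc_gy_g\omega_d(g)\ge\rho/2$. Hence

$$\sum_gc_gy_g\sum_{d\in U}\omega_d(g)\ \ge\ \kappa\rho/2\ =\ L\sqrt\kappa .$$

Some edge $g$ therefore has $\sum_d\omega_d(g)\ge\sqrt\kappa$. Let $J=\{d:\omega_d(g)>0\}$, and choose pairs attaining $\omega_d(g)$. □

### 2.2 Rounding the relaxation

The main difficulty is that a path to a junction may protect one destination while passing through a bridge of another. We choose where the paths end in such a way that two paths to the junction serve all destinations that use it.

**Lemma 3** *Consider any digraph with nonnegative edge costs, a root $r$, a set $D$ of $k$ other nodes, and a vector $y\geq0$. Suppose that for each $d\in D$ there is a flow $f^d$ of value 2 from $r$ to $d$ with $f^d_e\le\min\{1,y_e\}$ for all $e$. Put $L=\sum_ec_ey_e$. Then all nodes of $D$ are safe in some edge set $H$ with $c(H)\le232\sqrt k\,L$.*

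*Proof* Each $d$ is safe in the support of $f^d$. This settles the case $L=0$, so let $L>0$.

*Step 1: an initial tree.* A path decomposition of $f^d/2$ gives a random path from $r$ to $d$. Apply Lemma 2, with $h=1$, to the $\kappa$ destinations not yet connected to $r$. In case (a), buy $W$. In case (b), buy one whole path $W_d$ and the parts after $g$ of the others. This connects $J$ at cost at most $2L+\rho|J|\le2\rho|J|$.

In both cases the cost per newly connected destination is at most $4L/\sqrt\kappa$. By repetition and pruning, we obtain an arborescence $T$ rooted at $r$ that contains $D$ and satisfies

$$c(T)\le4L\sum_{i=1}^ki^{-1/2}\le8\sqrt k\,L. \tag{4}$$

We keep $T$ fixed, start from $H=T$, and enlarge $H$ in rounds. Steps 2–5 describe one round.

*Step 2: pieces and the potential.* Delete from $T$ all nodes that are safe in $H$. Call the remaining components, viewed as undirected trees, *pieces*. Let $U$ be the set of unsafe destinations, and suppose that $\kappa=|U|\ge1$. For $d\in U$, let $n_d$ be the number of destinations in the piece of $d$. Define

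$$\Phi=\sum_{d\in U}\bigl(2-n_d^{-1/2}\bigr).$$

Then $\kappa\le\Phi\le2\kappa$, and no term increases when $H$ grows.

In each piece choose a *center*: a node whose deletion leaves components that each contain at most half of the destinations of the piece. For a node $u$ of a piece, let $A_u$ be the path in the piece between $u$ and the center. The *branch* of $u$ is the set of nodes $u'$ of the piece with $u\in A_{u'}$. Any two branches are nested or disjoint. Moreover,

$$\text{a branch that meets $A_d$ contains $d$.} \tag{5}$$

*Step 3: routes.* Fix $d\in U$ and reverse the edges of $T[d]$. Put flow $1-f^d_e$ on each reversed edge $e$, and flow $f^d_e$ on every other edge. This is a unit flow from $r$ to $d$. Decomposing it gives a random simple path that uses each unreversed edge $e$ with probability at most $y_e$.

Stop this path at its first node $\tau$ in $A_d$, and call the result a *route* of $d$. Let $W$ be the sequence of its unreversed edges.

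*Claim 1. Let $H'\supseteq T$, let $u\in A_d$, and let $e$ be a bridge of $u$ in $H'$. Let $Q$ be a subpath of a route of $d$, with all unreversed edges of $Q$ in $H'$. If the first node of $Q$ is reachable from $r$ in $H'-e$, then so is its last node.*

Let $\mu$ be the node of $A_d$ nearest to $r$ in $T$. Each of $T[d]$ and $T[u]$ consists of $T[\mu]$ followed by a part of $A_d$. Since $e\in T[u]$, the edge $e$ lies on $T[d]$ or on $A_d$. No edge of a route starts at a node of $A_d$. Hence no unreversed edge of $Q$ equals $e$, and these edges preserve reachability.

Now consider a reversed edge of $Q$ from $a'$ to $a$, where $(a,a')\in T[d]$. Since $a'\notin A_d$, the node $a'$ lies on $T[\mu]\subseteq T[u]$. If $a'$ is reachable in $H'-e$, then $e$ comes after $a'$ on $T[u]$, because otherwise $u$ would be reachable too. Thus $T[a]$ avoids $e$. This proves Claim 1.

*Step 4: two routes suffice at a junction.*

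*Claim 2. Let $\emptyset\neq J\subseteq U$. For each $d\in J$ take a route, with end node $\tau_d$ and unreversed edges $W_d$. Suppose that all $W_d$ contain the edge $g$. Then there are $i,j\in J$, possibly equal, with the following property. For every $d\in J$, the node $\tau_d$ is safe in every edge set $H'$ that contains $H$, $W_i$, $W_j$ and the edges of $W_d$ after $g$.*

Let $v$ be the tail of $g$. For each $i\in J$, put $H_i=H\cup W_i$. Reversed edges end at nodes of $T$, so $v$ is reachable in $H_i$. Let $K_i$ be the set of nodes of $T$ that have a bridge in common with $v$ in $H_i$. Claim 1, applied to the route of $i$ from $r$ to $v$, shows that

$$K_i\cap A_i=\emptyset. \tag{6}$$

Suppose that $K_i\ne\emptyset$. We show that it is connected in $T$. Fix a simple path from $r$ to $v$ in $H_i$, and let $e_0$ be the first bridge of $v$ on it. Any path from $r$ in $H_i$ that contains another bridge of $v$ must contain $e_0$. Otherwise we could switch to the fixed path at that bridge and reach $v$ without $e_0$. Hence $K_i$ is the set of nodes of $T$ that have $e_0$ as a bridge. If $u\in K_i$, then $e_0\in T[u]$, and all nodes of $T[u]$ after $e_0$ also belong to $K_i$. So $K_i$ is connected.

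No node of $K_i$ is safe in $H$, so $K_i$ lies in one piece. Let $R_i$ be the branch of the node of $K_i$ nearest to the center of that piece. If $K_i=\emptyset$, put $R_i=\emptyset$. In both cases $K_i\subseteq R_i$, and $i\notin R_i$ by Eq. 6.

Choose $i\in J$ with $R_i$ minimal under inclusion. If $R_i\cap J=\emptyset$, put $j=i$. Otherwise choose $j\in R_i\cap J$. Then $R_j$ does not contain $R_i$, because $j\notin R_j$. By minimality, $R_j$ is not a proper subset of $R_i$. Thus $R_i$ and $R_j$ are disjoint. In either case, each $d\in J$ lies outside $R_l$ for some $l\in\{i,j\}$. By Eq. 5, $\tau_d\notin K_l$.

Suppose that $\tau_d$ has a bridge $e$ in $H'$. Then $e$ is also a bridge of $\tau_d$ in $H_l$, so it is not a bridge of $v$ in $H_l$. Hence $v$ is reachable in $H'-e$. Claim 1, applied to the route of $d$ from $v$ to $\tau_d$, shows that $\tau_d$ is reachable in $H'-e$. This contradiction proves Claim 2.

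*Step 5: the purchase.* We assign a *target* $C\subseteq U$ to each route of $d$. If $\tau=d$, put $C=\{d\}$. Otherwise, take the neighbor of $\tau$ on $A_d$ in the direction of $d$, and let $C$ be the set of destinations in its branch. In the latter case $|C|\le n_d/2$. We always have $d\in C$, and any two targets are nested or disjoint. Let $h\in\{1,2,4,\dots\}$ satisfy $h^2\le|C|<4h^2$.

If $\tau$ becomes safe, then

$$\text{the contribution to $\Phi$ of each $d'\in C$ drops by at least }\frac1{7h}. \tag{7}$$

Indeed, if $d'$ becomes safe, the drop is at least 1. Otherwise $\tau\ne d$, and the new piece of $d'$ contains at most $|C|\le n_{d'}/2$ destinations. The drop is then at least $(1-2^{-1/2})|C|^{-1/2}>1/(7h)$.

Apply Lemma 2 to the random pairs $(W,h)$ of the routes. In case (a), add $W$ to $H$ and put $\Gamma=|C|/h\ge h$. By Claim 1, $\tau$ becomes safe. The cost is at most $\rho\Gamma$, and by Eq. 7 the potential drops by at least $\Gamma/7$.

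In case (b), fix for each $d\in J$ a route giving $(W_d,h_d)$, and let $C_d$ be its target. For each value of $h$, take the distinct inclusion-maximal sets among the $C_d$ with $h_d=h$. Select one such index $d$ for each of these sets, and let $J'$ be the set of selected indices. Selected targets with the same $h$ are disjoint. For $d'\in\bigcup_{d\in J'}C_d$, define

$$\eta(d')=\min\{h_d:\ d\in J',\ d'\in C_d\},\qquad\text{and put}\quad\Gamma=\sum_{d'}\frac1{\eta(d')}.$$

Every $d\in J$ has $\eta(d)\le h_d$, so $\Gamma\ge\sqrt\kappa$. Summing a geometric series for each $d'$ gives

$$\sum_{d\in J'}h_d\le\sum_{d\in J'}\frac{|C_d|}{h_d}\le2\Gamma.$$

Add to $H$ the sequences $W_i,W_j$ of Claim 2 and, for each $d\in J'$, the edges of $W_d$ after $g$. Since $4L=2\rho\sqrt\kappa$, the cost is at most $4L+2\rho\Gamma\le4\rho\Gamma$. All $\tau_d$ with $d\in J'$ become safe. By Eq. 7, the potential again drops by at least $\Gamma/7$.

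*Step 6: the total cost.* In both cases, a round that lowers $\Phi$ by $\Delta$ costs at most

$$28\rho\Delta=\frac{56L\Delta}{\sqrt\kappa}\le\frac{56\sqrt2\,L\Delta}{\sqrt\Phi}\le112\sqrt2\,L\bigl(\sqrt\Phi-\sqrt{\Phi-\Delta}\bigr).$$

Each round makes another node of $T$ safe, so the process ends with $U=\emptyset$. Initially $\Phi\le2k$, so all rounds together cost at most $224\sqrt k\,L$. Adding Eq. 4 proves the lemma. □

By Menger's theorem, a safe destination has two edge-disjoint paths from $r$. Lemma 3 is therefore the announced bound for two-connected directed Steiner tree.

**Theorem 1** *Every single-link instance satisfies $\mathrm{OPT}\le464\sqrt k\;\nu(LM_E)$.*

*Proof* Take an optimal solution of $LM_E$. Put $y=y^{s_1}+y^{s_2}$ and $f^d=x^{s_1d}+x^{s_2d}$, and give both vectors the value 1 on the two root edges. Every edge is an SRLG, so $f^d_e\le\min\{1,y_e\}$. Apply Lemma 3 with $L=\nu(LM_E)$, and then Lemma 1. □

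## 3 Path-based models

Let $P^{sd}$ be the set of simple paths from $s$ to $d$. Both models have a binary variable $u_p$ for each such path.

### 3.1 Segregated path-based model

$$
\begin{aligned}
(M_{P1})\quad\min\ &\sum_{s\in S}\sum_{e\in E}c_ey^s_e\\
\text{s.t. }\ &\sum_{p\in P^{sd}:\,e\in p}u_p\le y^s_e&&\forall e\in E,\ s\in S,\ d\in D,\\
&\sum_{p\in P^{sd}}u_p=1&&\forall s\in S,\ d\in D,\\
&\sum_{s\in S}\ \sum_{p\in P^{sd}:\,p\cap E_b\ne\emptyset}u_p\le1&&\forall b\in B,\ d\in D.
\end{aligned}
$$

Lemma 1 of [6] states that $LM_{P1}$ and $LM_E$ are equivalent. The following form of that statement is valid. Section 5.2 shows that the unrestricted form is not.

**Lemma 4** *Every instance satisfies $\nu(LM_E)\le\nu(LM_{P1})$. Equality holds for single-link instances.*

*Proof* Given $u$, let $x^{sd}_e$ be the weight of the paths in $P^{sd}$ that use $e$, and let $z^{sd}_b$ be the weight of those that meet $E_b$. This is feasible for $LM_E$ with the same $y$. Conversely, decompose each $x^{sd}$ into paths and discard the cycles. If $E_b=\{e\}$, the paths to $d$ that meet $E_b$ have weight at most $x_e^{s_1d}+x_e^{s_2d}\le1$. □

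### 3.2 Aggregated path-based model

The model $M_{P2}$ replaces the first family of constraints of $M_{P1}$ by

$$\sum_{d\in D}\ \sum_{p\in P^{sd}:\,e\in p}u_p\le k\,y^s_e\qquad\forall e\in E,\ s\in S. \tag{8}$$

The first assertion below is Lemma 2 of [6], with $LM_{P1}$ in place of $LM_E$.

**Lemma 5** *Every instance satisfies $\nu(LM_{P2})\le\nu(LM_{P1})\le k\,\nu(LM_{P2})$, and the factor $k$ is attained by a single-link instance. Single-link instances also satisfy $\mathrm{OPT}\le2k\,\nu(LM_{P2})$.*

*Proof* Eq. 8 is a sum of constraints of $LM_{P1}$. Conversely, replacing $y^s_e$ by $\min\{1,ky^s_e\}$ turns a solution of $LM_{P2}$ into one of $LM_{P1}$.

In a single-link instance, an optimal solution of $LM_{P2}$ gives flows $f^d\le1$ of value 2 from $r$ to each $d$. By Eq. 8, their costs add up to at most $k\,\nu(LM_{P2})$. By integrality of minimum cost flows, each $f^d$ can be replaced by two edge-disjoint paths of no greater cost. Apply Lemma 1 to the union of these paths.

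Finally, let the network consist of a unit-cost edge from each source to each destination. Then $\nu(LM_{P2})=2$ and $\nu(LM_{P1})=2k$. □

## 4 Tree-based model

Let $\mathcal T_s$ be the set of multicast trees from $s$. The model has a binary variable $w_t$ for each tree:

$$
\begin{aligned}
(M_T)\quad\min\ &\sum_{s\in S}\sum_{t\in\mathcal T_s}c(t)\,w_t\\
\text{s.t. }\ &\sum_{t\in\mathcal T_s}w_t=1&&\forall s\in S,\\
&\sum_{s\in S}\ \sum_{t\in\mathcal T_s:\,t[d]\cap E_b\ne\emptyset}w_t\le1&&\forall b\in B,\ d\in D.
\end{aligned}
$$

Given a solution of $LM_T$, let $u_p$, for $p\in P^{sd}$, be the weight of the trees in $\mathcal T_s$ with $t[d]=p$. Let $y^s_e$ be the weight of those containing $e$. This is a solution of $LM_{P1}$ of the same cost. Hence every instance satisfies

$$\nu(LM_E)\le\nu(LM_{P1})\le\nu(LM_T)\le\nu(M_T)=\mathrm{OPT}. \tag{9}$$

In the examples below we may *pad* an instance by adding destinations whose only edges are zero-cost edges from the two sources. This changes none of the values in Eq. 9.

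### 4.1 Comparison with the edge-based model

**Theorem 2** *Over single-link instances with $k$ destinations, Eq. 1 holds. In particular, the worst-case value of $\nu(LM_T)/\nu(LM_E)$ is $\Theta(\sqrt k)$.*

*Proof* The upper bounds follow from Theorem 1 and Eq. 9.

For the lower bound we use the instances of Zosin and Khuller [11], in the form given in [5, Sect. 3]. For every integer $n\ge2$ there is a directed Steiner tree instance with $n^2$ terminals whose optimum is at least $(n-1)/2$ times the value of its flow relaxation. That value is the least cost of capacities that support a unit flow from the root to each terminal separately.

Take $n=\lfloor\sqrt k\rfloor$; for $k<4$ there is nothing to prove. Let $s_1$ be the root, add a source $s_2$ with a zero-cost edge to each terminal, and pad to $k$ destinations. Then $\nu(LM_E)$ is at most the value of the flow relaxation. Every tree from $s_1$ costs at least the Steiner optimum, and hence so does every solution of $LM_T$. □

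### 4.2 Comparison with the integer optimum

We round $LM_T$ by sampling, as is usual for set cover [10] and as is done for a different LP in [4]. To remove the dependence on $|V|$, we stop sampling early and repair the remaining bridges. The next lemma shows that the cost of this repair decays exponentially, however many bridges there may be.

**Lemma 6** *Consider finitely many items, each covering an interval of $\{1,\dots,n\}$ and having a nonnegative cost. Let $\mathcal I$ be a random set of items of expected cost at most $L$, which covers each point with probability at least $3/4$. Draw $m\ge1$ independent copies of $\mathcal I$. The minimum cost of items covering the points missed by all copies has expectation at most $11\,m\,4^{-m}L$.*

*Proof* Put $\delta=1/(4m)$. Call an interval *likely* if, with probability at least $3/4-\delta$, some single item of $\mathcal I$ covers all of it. Every one-point interval is likely. For an item $I$, let $I^*$ be its longest likely subinterval that ends at the right endpoint of $I$.

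We claim that every point $p$ satisfies

$$\sum_{I:\,p\in I^*}\Pr[I\in\mathcal I]\ \ge\ \delta. \tag{10}$$

Let $p'$ be the largest point for which $[p,p']$ is likely. The probability that a single item of $\mathcal I$ covers $[p,p'+1]$ is less than $3/4-\delta$; it is zero if $p'=n$. So, with probability at least $\delta$, some $I\in\mathcal I$ covers $p$ and ends at a point $p''\le p'$. The interval $[p,p'']$ is likely, so $p\in I^*$. This proves Eq. 10.

After drawing the copies, give item $I$ the weight $\Pr[I\in\mathcal I]/\delta$ if $I^*$ contains a missed point, and weight zero otherwise. By Eq. 10, this is a fractional cover of the missed points. Interval matrices are totally unimodular [9], so there is an integral cover of no greater cost.

Since $I^*$ is likely, it contains a missed point with probability at most $(1/4+\delta)^m$. The expected cost of the cover is therefore at most

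$$\frac{(1/4+\delta)^m}{\delta}\,L=4m\Bigl(1+\frac1m\Bigr)^m4^{-m}L\le11\,m\,4^{-m}L.\qquad\square$$

**Theorem 3** *Every single-link instance satisfies*

$$\mathrm{OPT}\le\bigl(\log_2k+\log_2\log_2(2k)+14\bigr)\,\nu(LM_T). \tag{11}$$

*For every $k$, some single-link instance with $k$ destinations has $\mathrm{OPT}/\nu(LM_T)\ge\lfloor\log_2(k+2)\rfloor-1$.*

*Proof* Let $L=\nu(LM_T)$. An optimal solution gives a probability distribution on each $\mathcal T_{s_i}$. Extend each tree by its root edge $(r,s_i)$, and fix a tree $T$ from $s_1$ with $c(T)\le L$. A *sample* is a pair $(t_1,t_2)$ drawn independently from the two distributions. Its expected cost is $L$.

Fix $d\in D$, and regard the edges of $T[d]$, in order, as points. Given a simple path $Q$ from $r$ to $d$, cut it at the nodes of $T[d]$. Keep each part that leads from an earlier to a later node of $T[d]$ and is not itself an edge of $T[d]$. Such a part is an item. It covers the edges of $T[d]$ between its ends, and its cost is the cost of its own edges.

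If an edge set contains $T$ and an item covering $e$, then $e$ is not a bridge of $d$ in that set. If $Q$ avoids $e\in T[d]$, then one of its items covers $e$. Indeed, among the successive visits of $Q$ to $T[d]$, some visit before $e$ is followed by one after $e$.

Let $\mathcal I$ consist of the items of $t_1[d]$ and $t_2[d]$ for one sample. Its expected cost is at most $L$. For $e\in T[d]$, put $\pi_i=\Pr[e\in t_i[d]]$. Then $\pi_1+\pi_2\le1$. This is an SRLG constraint if $e\in E$, and it is immediate for the root edge. Both paths use $e$ with probability $\pi_1\pi_2\le1/4$, so Lemma 6 applies.

Let $H$ consist of $T$, of $m$ independent samples shared by all destinations, and of a cheapest cover of the missed points for each destination. All destinations are safe in $H$. Lemmas 1 and 6 give

$$\mathrm{OPT}\le2\,\mathbb E[c(H)]\le\bigl(2+2m+22\,k\,m\,4^{-m}\bigr)L.$$

Put $\ell=\log_2(2k)$ and $m=\lceil\log_4(8k\ell)\rceil$. Since $\ell=1$ or $\ell\ge2$, we have $\log_2\ell\le\ell-1$. Hence

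$$2m\le\log_2k+\log_2\ell+5\le5\ell,\qquad22\,k\,m\,4^{-m}\le55/8<7.$$

This proves Eq. 11.

We now construct the example. Assume $k\ge2$, the case $k=1$ being trivial, and let $q=\lfloor\log_2(k+2)\rfloor-1$. We use the standard set cover instance on binary vectors [10, Chap. 13], placed in a network that forces each source to buy its own cover.

The destinations are $d_{i,\xi}$ for $i\in\{1,2\}$ and $\xi\in\mathbb F_2^q\setminus\{0\}$. There are $2(2^q-1)\le k$ of them, and we pad at the end. For $i=1,2$, the network has the edges

$$s_i\to a_i,\qquad a_i\to f_i,\qquad f_i\to d_{i,\xi}\quad(\text{all }\xi),$$

$$a_i\to p_i,\qquad o\to p_i,\qquad p_i\to p_i',\qquad p_i'\to a_i,\qquad p_i'\to o.$$

Thus travel between $a_i$ and $o$, in either direction, uses the edge $(p_i,p_i')$. For each $\zeta\in\mathbb F_2^q$ there is an edge $o\to v_\zeta$ of cost 1. There is an edge $v_\zeta\to d_{i,\xi}$ whenever $\langle\xi,\zeta\rangle=1$. All edges other than the edges $o\to v_\zeta$ have cost zero.

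For $\{i,j\}=\{1,2\}$ and a vector $\zeta$, form a tree from $s_i$ out of the paths

$$s_i\to a_i\to f_i,\qquad a_i\to p_i\to p_i'\to o\to v_\zeta,\qquad o\to p_j\to p_j'\to a_j\to f_j.$$

Attach each $d_{l,\xi}$ to $v_\zeta$ if $\langle\xi,\zeta\rangle=1$, and to $f_l$ otherwise. Give each of these trees the weight $2^{-q}$.

Consider $d_{1,\xi}$. The path from $s_1$ always uses $(s_1,a_1)$, and the path from $s_2$ always begins with $s_2\to a_2\to p_2\to p_2'\to o$. None of these edges is used by the other source's path to $d_{1,\xi}$. Since $\langle\xi,\zeta\rangle=1$ for exactly half of the vectors $\zeta$, each source's path uses any other edge with weight at most $1/2$. The case of $d_{2,\xi}$ is symmetric. The weights are therefore feasible, and $\nu(LM_T)\le2$.

The instance is feasible in integers. Source $s_i$ can reach each $d_{i,\xi}$ through $f_i$, and each $d_{j,\xi}$, $j\ne i$, through $o$ and some $v_\zeta$.

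Take any feasible pair of trees. Suppose that the path from $s_2$ to $d_{1,\xi}$ passed through $f_1$. It would use both $(p_1,p_1')$ and $(a_1,f_1)$. Every path from $s_1$ to $d_{1,\xi}$ uses one of these two edges, so this is impossible. Hence, for every $\xi\ne0$, the tree from $s_2$ contains an edge $(o,v_\zeta)$ with $\langle\xi,\zeta\rangle=1$. These vectors $\zeta$ span $\mathbb F_2^q$, so the tree costs at least $q$. By symmetry, so does the tree from $s_1$. Thus $\mathrm{OPT}\ge2q$, while $0<\nu(LM_T)\le2$; positivity follows from Eq. 11. □

## 5 Larger risk groups

### 5.1 Two-way links and transit nodes

**Theorem 4** *Suppose that every SRLG is a single edge, a pair of opposite edges, or the set of all edges incident with a node outside $S\cup D$. Then $\mathrm{OPT}\le464\sqrt k\;\nu(LM_{P1})$, and Eq. 11 holds.*

*Proof* Split each node $v$ that defines a group into a zero-cost edge $(v^-,v^+)$. Edges that entered $v$ now enter $v^-$, and edges that left $v$ now leave $v^+$. Regard the new network as a single-link instance.

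Solutions of $LM_{P1}$, $LM_T$ and $M_T$ carry over at the same cost. The constraint for an old edge follows from that of any SRLG containing it. The constraint for $(v^-,v^+)$ is that of the group of $v$.

By Lemma 4, the proofs of Theorems 1 and 3 give trees within the stated bounds in the new network. These trees come from Lemma 1, so the two paths from $r$ to a destination $d$ share only nodes that dominate $d$ in $H$. Contract the new edges. The two paths then share no edge and no split node.

Suppose that one path uses $(v,v')$ and the other uses $(v',v)$. Both nodes are shared, so they are unsplit and dominate $d$. But following the first path to $v$, and then the second path from $v$, reaches $d$ without visiting $v'$. This is a contradiction, so the trees are SRLG-diverse. □

This class contains all single-link instances. The lower bounds of Theorems 2 and 3 therefore apply to it, with $LM_{P1}$ in place of $LM_E$.

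### 5.2 Arbitrary pairs of links

**Theorem 5** *Each of the ratios*

$$\frac{\nu(LM_{P1})}{\nu(LM_E)},\qquad\frac{\nu(LM_T)}{\nu(LM_{P1})},\qquad\frac{\mathrm{OPT}}{\nu(LM_T)}$$

*is unbounded on feasible instances with $k\le2$ whose SRLGs are pairwise disjoint and contain at most two edges each.*

*Proof* Let $N>0$ be arbitrary. In each example, costs not mentioned are zero, and an edge not placed in a pair forms an SRLG alone.

For the first ratio, take one destination $d$ and the edges $s_i\to o$, $o\to v_i$, $v_i\to d$ for $i=1,2$, together with $s_1\to d$. Let $(s_2,o)$ cost 1 and $(s_1,d)$ cost $N$. Pair $(o,v_1)$ with $(o,v_2)$. In $LM_E$, each source can send half a unit through each $v_i$, with $z=1/2$ on the pair. Hence $\nu(LM_E)=1$. Every path from $s_2$ to $d$ meets the pair, so in $LM_{P1}$ all the weight of $s_1$ must use $(s_1,d)$. Hence $\nu(LM_{P1})=\mathrm{OPT}=N+1$.

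For the second ratio, take destinations $d_1,d_2$ and the edges $s_1\to v_i$, $v_i\to o$, $o\to d_i$, $s_2\to d_i$ for $i=1,2$, together with $s_1\to d_1$. Let $(s_2,d_1)$ cost 1 and $(s_1,d_1)$ cost $N$. Pair $(s_1,v_i)$ with $(s_2,d_i)$. Source $s_1$ can reach $d_1$ through $v_2$ and $d_2$ through $v_1$, so $\nu(LM_{P1})=1$. In $LM_T$, a tree of positive weight from $s_1$ cannot reach $d_i$ through $v_i$. A tree enters $o$ at most once, so it must contain $(s_1,d_1)$. Hence $\nu(LM_T)=\mathrm{OPT}=N+1$.

For the third ratio, take one destination $d$, the four paths $Q_{ij}=(s_i\to v_{ij}\to d)$ for $i,j\in\{1,2\}$, and the edge $s_1\to d$. Let the edges leaving $s_2$ cost 1, and let $(s_1,d)$ cost $N$. For $j,l\in\{1,2\}$, pair the $l$th edge of $Q_{1j}$ with the $j$th edge of $Q_{2l}$. Weight $1/2$ on each of the four paths is feasible, so $\nu(LM_T)=1$. Every $Q_{1j}$ shares an SRLG with every $Q_{2l}$, so $\mathrm{OPT}=N+1$. □

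The first example has $k=1$, so it also has $\nu(LM_{P2})=N+1>\nu(LM_E)$. For general SRLGs, therefore, $LM_E$ is neither equivalent to $LM_{P1}$ nor at least as strong as $LM_{P2}$, contrary to Lemmas 1 and 2 of [6]. Both lemmas hold for single-link instances.

## 6 Conclusion

Table 1 gives the hierarchy with its worst-case ratios.

**Table 1** Worst-case ratios for single-link instances with $k$ destinations

| Relaxation | OPT divided by its value | Its value divided by that of the next row |
|---|---|---|
| $LM_T$ | $\log_2k+O(\log\log k)$ | $\Theta(\sqrt k)$ |
| $LM_E$, $LM_{P1}$ | $\Theta(\sqrt k)$ | $k$ (from [6]) |
| $LM_{P2}$ | between $k$ and $2k$ | – |

For these instances, passing from the edge-based to the tree-based model reduces the worst-case integrality gap from a square root to a logarithm, whatever the size of the network. For general SRLGs, the chain in Eq. 9 still holds, but each of its three inequalities can be strict by an arbitrary factor, and $LM_E$ and $LM_{P2}$ are incomparable.

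We have not determined the best constant in Eq. 1. In Eq. 2 the leading term is exact, but it remains open whether the $\log_2\log_2(2k)$ term is needed.
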